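\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\def\R{\mathbb R}
\def\E{\mathrm E}
\def\K{\mathcal K}
\def\dist{\mathrm{dist}}
\def\Loc{\textsc{Localize}}

\begin{document}
\title{Recycling Samples in Stochastic Subgradient Methods\\ under the Local Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a local growth condition with constant $c$ and rate $\theta$, the accelerated stochastic subgradient method of Xu, Lin and Yang reduces the objective gap from $\epsilon_0$ to $2\epsilon$ with $O(\kappa^2K\log(K/\delta))$ samples and as many iterations. Here $\kappa=cG/\epsilon^{1-\theta}$, $G$ bounds the subgradients, $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil$, and $\delta$ is the failure probability. Every method that takes one subgradient per sample needs $\Omega(\kappa^2K)$ samples. We go below this bound by using samples more than once. For a problem in $\R^d$ with a unique solution, we give a subgradient method that needs $O(\kappa^2\log(dK/\delta))$ samples and $O(\kappa^2(K+\log(1/\delta)))$ iterations. With more computation, $O(\kappa^2\log(d/\delta))$ samples suffice whatever the initial gap. When $\theta=1$, that many samples determine the solution \emph{exactly}, whereas earlier general bounds are linear in $d$. For an arbitrary optimal set we remove $K$ at an additive cost of $O(d\kappa\log(2\kappa))$. Finally, a lower bound for all estimators shows that, for unique solutions, our sample complexity is optimal up to a factor of $\log\kappa$.
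\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:prob}
\min_{w\in\K}F(w)=\E_\xi[f(w;\xi)],
\end{equation}
where $\K\subseteq\R^d$ is closed and convex, and each loss $f(\cdot;\xi)$ is convex with subgradients $\partial f(w;\xi)$ of norm at most $G$. Write $F_*$ for the optimal value and $\K_*$ for the optimal set. The problem satisfies the \emph{local growth condition} (LGC) if
\begin{equation}\label{eq:lgc}
\dist(w,\K_*)\le c\,(F(w)-F_*)^\theta\quad\text{for all $w\in\K$ with }F(w)-F_*\le\epsilon,
\end{equation}
where $c>0$ and $\theta\in(0,1]$. Given a starting point with gap at most $\epsilon_0$, put
\[
\mu=\frac{\epsilon^{1-\theta}}{c},\qquad \kappa=\frac G\mu=\frac{cG}{\epsilon^{1-\theta}},\qquad K=\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil .
\]
The main theorem of Xu, Lin and Yang \cite{xly} states that their accelerated stochastic subgradient method (ASSG) finds a $2\epsilon$-optimal point with probability $1-\delta$. It runs $K$ stages of $O(\kappa^2\log(K/\delta))$ iterations, and each iteration draws a new sample.

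This theorem bounds two resources at once, subgradient evaluations and data. While the two are tied together, the factor $K$ cannot be removed, even for $d=1$ (Theorem~\ref{thm:low}(c)). In~(\ref{eq:prob}), however, a sample is a function, and it can be stored and evaluated again. The difficulty is that later iterates then depend on that sample. Uniform convergence deals with this dependence, but at a cost linear in $d$. We show that for a unique solution a cost of $\log d$ is enough.

Our results are as follows.
\begin{itemize}
\item Section~\ref{sec:rec} gives a subgradient method that passes repeatedly over one set of samples. For a unique solution it uses
\[
O\big(\kappa^2(\min\{K,\log(dK)\}+\log(1/\delta))\big)
\]
samples and $O(\kappa^2(K+\log(1/\delta)))$ iterations. Both bounds improve on those of ASSG. In the first, $\log(\epsilon_0/\epsilon)$ has become $\log d+\log\log(\epsilon_0/\epsilon)$. If $\K_*$ has diameter $\Delta$, a further $O(\log(2+\Delta/(c\epsilon^\theta)))$ stages of ASSG suffice.
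\item Section~\ref{sec:saa} removes $K$ altogether, with $O(\kappa^2\log(d/\delta))$ samples. If $\theta=1$ and the solution is unique, the minimizer of the average of that many losses equals the solution of~(\ref{eq:prob}).
\item Section~\ref{sec:gen} removes $K$ with no assumption on $\K_*$, using $O(\kappa^2\log(1/\delta)+d\kappa\log(2\kappa))$ samples. The output is again exactly optimal if $\theta=1$.
\item Section~\ref{sec:low} shows that every estimator needs $\Omega(\kappa^2\min\{K,\log d/\log\kappa\})$ samples, even if it sees each sampled loss in full. Section~\ref{sec:app} applies the upper bounds to risk minimization.
\end{itemize}

\section{Related Work}
The closest work is \cite{xly}, which builds on the restarted subgradient method of Yang and Lin \cite{yl}. Ramdas and Singh \cite{rs} and Juditsky and Nesterov \cite{jn} treat global growth and uniform convexity. Under such global conditions with $\theta<1$ the early stages are cheap, and no factor $K$ need arise. Our gains concern the local condition~(\ref{eq:lgc}), and the case $\theta=1$, for which see also \cite{ddc}. Much later work aims at not having to know the problem parameters \cite{ch22,ch24,hj,jtz}. The stochastic methods in these papers take one subgradient per sample, so the $\Omega(\kappa^2K)$ bound applies to them. Lawrence et al.\ \cite{law} separate sample complexity from oracle complexity in a different setting, that of an unknown distance to the solution.

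The other classical approach is sample average approximation (SAA); see \cite{sdr} and the recent account \cite{ave}. Shapiro, Homem-de-Mello and Kim \cite{sh,shk} showed that SAA can identify a sharp solution exactly from finitely many samples. The resulting estimates take a union bound over directions, whose logarithmic cardinality is in general at least linear in $d$. Carmon, Livni and Yehudayoff \cite{cly} proved the bound $\widetilde O(d/\epsilon+1/\epsilon^2)$ for SAA on the unit ball. Applied in a ball of radius $O(c\epsilon^\theta)$ around a unique solution, it gives $\widetilde O(\kappa^2+d\kappa)$. This is the best earlier bound free of $K$ that we know. Theorem~\ref{thm:saa} makes the dependence on $d$ logarithmic, although without growth SAA can need $\Omega(d)$ samples \cite{fel}. Theorem~\ref{thm:gen} extends the order $\kappa^2+d\kappa$ to arbitrary optimal sets. For these a covering argument would cost a further $\log(\Delta/(c\epsilon^\theta))$, which is infinite when an exact solution is wanted. Areces, Duchi and Sommers \cite{ads} study the related problem of finding stationary points.

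We borrow several techniques. Adding noise so that data can be reused is the basis of adaptive data analysis \cite{dwo}, and Jin et al.\ \cite{jin} use it in variance reduction. Our localization routine combines backtracking from noisy search \cite{frpu}, a displacement test in the spirit of \cite{ch22}, and the majority rule of \cite{ny}. Lemma~\ref{lem:steer} is a feedback scheme in the manner of \cite{sk}, analyzed with the potential of \cite{pin}. Section~\ref{sec:gen} uses objective perturbation \cite{cms}, and the splitting of a loss into an affine part and a nonnegative part from \cite{cly}.

\section{Preliminaries}
Norms are Euclidean unless marked, $\Pi_\K$ is the projection onto $\K$, and $\delta\in(0,1/2]$. All constants in $O(\cdot)$ are absolute, and we have not optimized them. Samples are independent, $f$ and $\partial f$ are jointly measurable, and $F$ is finite on $\K$. Our assumptions are those of \cite{xly}.

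\begin{ass}\label{ass:1}
Each $f(\cdot;\xi)$ is convex on $\K$ with $\|\partial f(w;\xi)\|\le G$. The set $\K_*$ is nonempty, and~(\ref{eq:lgc}) holds.
\end{ass}
\begin{ass}\label{ass:2}
We are given $w_0\in\K$ and $\epsilon_0\ge2\epsilon$ with $F(w_0)-F_*\le\epsilon_0$.
\end{ass}

\noindent{\bf Remark:} As in the main theorem of \cite{xly}, the methods know $G$, $c$ and $\theta$. Sections~\ref{sec:saa} and~\ref{sec:gen} do not need Assumption~\ref{ass:2}.

We use the LGC only through the following form of a lemma from \cite{yl}.
\begin{lemma}\label{lem:slope}
For all $w\in\K$, $F(w)-F_*\ge\mu\,\dist(w,\K_*)-\epsilon$.
\end{lemma}
\begin{proof}
Let $\gamma=F(w)-F_*$. If $\gamma\le\epsilon$, then $\dist(w,\K_*)\le c\epsilon^\theta=\epsilon/\mu$. Otherwise let $p$ be the projection of $w$ onto $\K_*$. The point $p+(\epsilon/\gamma)(w-p)$ has the same projection and has gap at most $\epsilon$. Hence $(\epsilon/\gamma)\|w-p\|\le\epsilon/\mu$, that is, $\gamma\ge\mu\|w-p\|$.
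\end{proof}

Since $F$ is $G$-Lipschitz, the proof shows that every point is $\epsilon$-optimal if $\kappa<1$. We therefore assume $\kappa\ge1$. If $\theta=1$, then $\mu=1/c$ and~(\ref{eq:lgc}) persists as $\epsilon$ decreases, so the lemma holds with $\epsilon=0$. \emph{For $\theta=1$ we allow $\epsilon=0$ in Sections~\ref{sec:saa} and~\ref{sec:gen}.}

In Sections~\ref{sec:rec} and~\ref{sec:saa} we fix $w_*\in\K_*$ and a known bound $\Delta<\infty$ on the diameter of $\K_*$. We put $\bar\epsilon=\epsilon+\mu\Delta$. Thus $\bar\epsilon=\epsilon$ for a unique solution, and $\bar\epsilon\le2\epsilon$ if $\Delta\le c\epsilon^\theta$. By Lemma~\ref{lem:slope},
\begin{equation}\label{eq:cone}
F(w)-F_*\ge\mu\|w-w_*\|-\bar\epsilon\qquad(w\in\K).
\end{equation}

We will use three known facts.
\begin{itemize}
\item[(F1)] (One stage of ASSG \cite{xly}.) Let $x\in\K$ with $\|x-w_*\|\le R$. Take $t$ stochastic subgradient steps of size $R/(G\sqrt t)$ from $x$, projected onto $\{w\in\K:\|w-x\|\le R\}$. With probability at least $1-\delta$, the average iterate has gap at most $GR(1+4\sqrt{3\ln(1/\delta)})/\sqrt t$.
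\item[(F2)] (\cite{pin}.) If $X_1,\dots,X_n$ are independent centered vectors of norm at most $L$, then $\Pr(\|\sum_iX_i\|\ge s)\le2\exp(-s^2/(2nL^2))$.
\item[(F3)] (\cite[Chapter 7]{sdr}.) Let $\phi(\cdot;\xi)$ be convex on $\R^d$ with finite expectation $\Phi$. Every subgradient of $\Phi$ at $w$ is the mean of a measurable choice of subgradients of $\phi(\cdot;\xi)$ at $w$.
\end{itemize}

\section{A Subgradient Method with Recycled Samples}\label{sec:rec}
We first give a routine that shrinks the distance to $w_*$ by a large factor, provided its starting point is independent of the samples. We then show that Gaussian noise restores enough independence to run it again on the same samples.

\subsection{Localization with fresh samples}
Fix $a=2^{-12}$, $t=\lceil\kappa^2/a^3\rceil$ and $r_*=20\bar\epsilon/(a\mu)$. Algorithm~\ref{alg:loc} works in stages, like ASSG. It can also enlarge its radius, which lets it recover from a failed stage.

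\begin{algorithm}[h]
\caption{$\Loc(x,R,r;S)$}\label{alg:loc}
\begin{algorithmic}[1]
\STATE {\bf Input}: $x\in\K$, radii $R\ge r$, and a list $S$ of $m$ batches $(\xi^k_1,\dots,\xi^k_t)$
\STATE Set $x_1=x$, $\rho_1=R$, $\underline\rho=r/20$
\FOR{$k=1,\dots,m$}
\STATE Set $\eta=a^2\mu\rho_k/G^2$ and $u_1=x_k$
\STATE Compute $u_{\tau+1}=\Pi_\K[u_\tau-\eta\,\partial f(u_\tau;\xi^k_\tau)]$ for $\tau=1,\dots,t$
\IF{$\|u_\tau-x_k\|>\rho_k$ for some $\tau\le t+1$}
\STATE $x_{k+1}=x_k$, $\rho_{k+1}=2\rho_k$
\ELSE
\STATE $x_{k+1}=\frac1t\sum_{\tau=1}^tu_\tau$, $\rho_{k+1}=\max\{\rho_k/2,\underline\rho\}$
\ENDIF
\ENDFOR
\STATE Among the closed balls centered at one of $x_1,\dots,x_m$ and containing more than half of these points, find a smallest one
\STATE {\bf Output}: its center
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loc}
Let $R\ge r\ge r_*$, and let $x\in\K$ be a fixed point with $\|x-w_*\|\le R$. The output of Algorithm~\ref{alg:loc} is within distance $r$ of $w_*$, except with probability at most $100(R/r)e^{-m/12}$.
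\end{lemma}
\begin{proof}
Let $V_k=\rho_k+64\|x_k-w_*\|^2/\rho_k$. We first show that, conditionally on the stages before $k$,
\begin{equation}\label{eq:drift}
\E V_{k+1}\le\tfrac34V_k+\underline\rho .
\end{equation}
Write $\rho=\rho_k$ and $D=\|x_k-w_*\|$. The parameters satisfy $\eta G\le\rho$, $\eta^2G^2t\le2a\rho^2$ and $\eta t\ge\rho/(a\mu)$. Let $A$ be the event tested in line 6. Let $\sigma$ be the first $\tau$ with $\|u_\tau-x_k\|>\rho$, and put $\sigma=t+1$ on $A^c$. We sum the inequality
\[
\|u_{\tau+1}-w_*\|^2\le\|u_\tau-w_*\|^2-2\eta\langle\partial f(u_\tau;\xi^k_\tau),u_\tau-w_*\rangle+\eta^2G^2
\]
over $\tau<\sigma$. The event $\{\tau<\sigma\}$ is determined by $u_1,\dots,u_\tau$, so
\begin{equation}\label{eq:stop}
\E\|u_\sigma-w_*\|^2+2\eta\,\E\sum_{\tau<\sigma}(F(u_\tau)-F_*)\le D^2+\eta^2G^2t .
\end{equation}
In particular,
\[
\rho^2\Pr(A)\le\E\|u_\sigma-x_k\|^2\le2\E\|u_\sigma-w_*\|^2+2D^2\le4D^2+4a\rho^2 .
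\]
Next, $\|u_\sigma-x_k\|\le2\rho$, so $D^2-\|u_\sigma-w_*\|^2\le4D\rho$. By~(\ref{eq:stop}) and convexity,
\[
\E[1_{A^c}(F(x_{k+1})-F_*)]\le\frac{2D\rho}{\eta t}+\frac{\eta G^2}2\le a\mu(2D+\rho).
\]
Since $\bar\epsilon/\mu\le a\underline\rho\le a\rho$, inequality~(\ref{eq:cone}) gives $\E[1_{A^c}\|x_{k+1}-w_*\|]\le2a(D+\rho)$. On $A^c$ we also have $\|x_{k+1}-w_*\|\le D+\rho$. Hence $\E[1_{A^c}\|x_{k+1}-w_*\|^2]\le4a(D^2+\rho^2)$. Adding the contributions of $A$ and $A^c$,
\begin{align*}
\E V_{k+1}&\le2\rho\Pr(A)+\frac{32D^2}\rho+\frac\rho2+\underline\rho+\frac{512a(D^2+\rho^2)}\rho\\
&\le(40+512a)\frac{D^2}\rho+\Big(\frac12+520a\Big)\rho+\underline\rho,
\end{align*}
which implies~(\ref{eq:drift}).

Call $k$ \emph{bad} if $V_k>100\underline\rho$, and put $W_k=V_k+20\underline\rho$. By~(\ref{eq:drift}), the conditional mean of $W_{k+1}$ is at most $\frac45W_k$ if $k$ is bad, and at most $\frac{21}{20}W_k$ otherwise. If $b$ is the number of bad $k\le m$, it follows that
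\[
\E\big[W_{m+1}(5/4)^b(20/21)^{m-b}\big]\le W_1\le85R .
\]
When $b\ge m/2$, the quantity in brackets is at least $21\underline\rho\,(25/21)^{m/2}\ge re^{m/12}$. Thus $\Pr(b\ge m/2)\le100(R/r)e^{-m/12}$.

Suppose $b<m/2$. Since $V_k\ge16\|x_k-w_*\|$, more than half of the points $x_k$ lie within $100\underline\rho/16<r/3$ of $w_*$. The selected ball therefore has radius at most $2r/3$, and it contains one of these points. Its center is within $r$ of $w_*$.
\end{proof}

\subsection{Using the same samples at every scale}
Suppose the current point is within $r$ of $w_*$, and add Gaussian noise of standard deviation $r$ to each coordinate. The law of the new point is then comparable to a Gaussian centered at $w_*$, and that Gaussian does not depend on the data. The noise increases the distance by a factor of about $\sqrt d$, which $O(\log d)$ batches win back.

\begin{algorithm}[h]
\caption{Subgradient method with recycled samples}\label{alg:rec}
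\begin{algorithmic}[1]
\STATE Set $Q=6\sqrt d\,K/\delta$, $J=\lceil K/\log_2Q\rceil$, and $r_j=Q^{J-j}r_*$
\IF{$J=1$}
\STATE Draw a list $S$ of $m=\lceil12\ln(200\cdot2^K/\delta)\rceil$ batches
\STATE $w_1=\Loc(w_0,2^Kr_*,r_*;S)$
\ELSE
\STATE Draw a list $S$ of $m=\lceil12\ln(100Q^4)\rceil$ batches
\FOR{$j=1,\dots,J$}
\STATE Draw $z_j\sim\mathcal N(0,I_d)$
\STATE $w_j=\Loc(\Pi_\K[w_{j-1}+r_{j-1}z_j],\,Qr_{j-1},\,r_j;\,S)$
\ENDFOR
\ENDIF
\STATE {\bf Output}: the result of (F1) from $w_J$ with $R=r_*$, using enough fresh samples for accuracy $\bar\epsilon$ and failure probability $\delta/2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rec}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold. With probability at least $1-\delta$, the output $\widehat w$ of Algorithm~\ref{alg:rec} satisfies $F(\widehat w)-F_*\le\bar\epsilon$. The algorithm draws
\[
O\Big(\frac{c^2G^2}{\epsilon^{2(1-\theta)}}\Big(\min\{K,\log(dK)\}+\log\frac1\delta\Big)\Big)
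\]
samples and evaluates $O\big(\frac{c^2G^2}{\epsilon^{2(1-\theta)}}(K+\log\frac1\delta)\big)$ subgradients.
\end{theorem}

\noindent{\bf Remark:} Each iteration is an ordinary projected subgradient step, and the only new requirement is that $S$ be stored. If $\bar\epsilon>2\epsilon$, one continues with ASSG from $\widehat w$, with $\bar\epsilon$ as the initial gap. This takes $\lceil\log_2(1+\Delta/(c\epsilon^\theta))\rceil$ stages in place of $K$.

\begin{proof}
By~(\ref{eq:cone}), $\|w_0-w_*\|\le(\epsilon_0+\bar\epsilon)/\mu\le2^Kr_*\le r_0$. We claim that $\|w_J-w_*\|\le r_*$ with probability at least $1-\delta/2$. For $J=1$ this is Lemma~\ref{lem:loc}.

Let $J>1$. For a list $S$, let $B_j(S)$ be the set of $z\in\R^d$ for which
\[
\big\|\Loc(\Pi_\K[w_*+r_{j-1}z],\,Qr_{j-1},\,r_j;\,S)-w_*\big\|>r_j,
\]
and let $q_j(S)$ be its standard Gaussian measure. For each fixed $z$ with $\|z\|\le Q$, Lemma~\ref{lem:loc} gives $\Pr_S(z\in B_j(S))\le100Q^2e^{-m/12}\le Q^{-2}$. The set $\{\|z\|>Q\}$ has Gaussian measure at most $d/Q^2$. By Fubini's theorem, $\E q_j(S)\le2d/Q^2$.

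Now condition on $S$ and $z_1,\dots,z_{j-1}$. Put $s=(w_{j-1}-w_*)/r_{j-1}$ and suppose that $\|s\|\le1$. Then $\|w_j-w_*\|>r_j$ exactly when $s+z_j\in B_j(S)$. The density of $\mathcal N(s,I_d)$ with respect to $\mathcal N(0,I_d)$ has second moment $e^{\|s\|^2}\le e$. By the Cauchy--Schwarz inequality, this event has conditional probability at most $\sqrt{e\,q_j(S)}$. Hence $j$ is the first index with $\|w_j-w_*\|>r_j$ with probability at most
\[
\E\sqrt{e\,q_j(S)}\le\frac{\sqrt{2ed}}Q\le\frac\delta{2K}.
\]
Summing over $j\le J\le K$ proves the claim.

Since $Gr_*/\bar\epsilon=O(\kappa)$, the last line of the algorithm uses $O(\kappa^2\log(1/\delta))$ samples and iterations, and (F1) gives the stated accuracy. The earlier lines use $mt$ samples and $Jmt$ iterations. If $J=1$, then $m=O(K+\log(1/\delta))$ and $K\le\log_2Q$. If $J>1$, then $m=O(\log Q)$, $\log_2Q<K$ and $Jm=O(K)$. Both cases give the stated counts.
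\end{proof}

\section{Removing the Dependence on the Initial Gap}\label{sec:saa}
The remaining $\log K$ comes from a union bound over scales. Convexity of the individual losses lets us treat all scales at once. Let $F_n(w)=\frac1n\sum_{i=1}^nf(w;\xi_i)$.

\begin{theorem}\label{thm:saa}
There is an absolute constant $C$ for which the following holds. Suppose Assumption~\ref{ass:1} holds, and let $n\ge C\kappa^2\ln(d/\delta)$ be even. With probability at least $1-\delta$,
\begin{equation}\label{eq:emp}
F_n(w)-F_n(w_*)\ge\frac{\mu}{32\sqrt d}\|w-w_*\|-\frac{4d\bar\epsilon}\delta\qquad\text{for all }w\in\K .
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] If $\theta=1$ and $\K_*=\{w_*\}$, then with probability at least $1-\delta$ the point $w_*$ is the unique minimizer of $F_n$ on $\K$.
\item[(b)] For any $\theta$, an $\bar\epsilon$-optimal point can be found with probability at least $1-\delta$ from $O(\kappa^2\log(d/\delta))$ samples, without $w_0$ or $\epsilon_0$.
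\end{itemize}
\end{theorem}

\noindent{\bf Remark:} The theorem does not claim that $F_n$ is uniformly close to $F$. It allows the growth of $F_n$ to be weaker by a factor of order $\sqrt d$. This does not matter in (a), and it costs $O(\log d)$ stages in (b). The theorem counts samples only, and not the work of minimizing $F_n$.

We extend the losses to $\R^d$ by
\[
\tilde f(w;\xi)=\inf_{u\in\K}\{f(u;\xi)+G\|w-u\|\}+2G\,\dist(w,\K),\qquad\tilde F=\E\tilde f .
\]
The infimum is convex, is $G$-Lipschitz, and equals $f$ on $\K$. So $\tilde f$ is convex and $3G$-Lipschitz, equals $f$ on $\K$, and satisfies
\begin{equation}\label{eq:ext}
\tilde F(w)\ge F(\Pi_\K w)+G\,\dist(w,\K).
\end{equation}
As $G\ge\mu$, Lemma~\ref{lem:slope} and~(\ref{eq:cone}) hold for $\tilde F$ on all of $\R^d$.

The proof bounds $F_n$ from below by averaging affine minorants of the losses. The next lemma supplies the minorants.

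\begin{lemma}\label{lem:min}
There are jointly measurable $y_v(\xi)\in\R^d$ and $e_v(\xi)\ge0$, indexed by $\|v\|\le\mu/2$, such that $\|y_v\|\le3G$, $\E y_v=v$, $\E e_v\le\bar\epsilon$, and
\begin{equation}\label{eq:minor}
f(w;\xi)-f(w_*;\xi)\ge\langle y_v(\xi),w-w_*\rangle-e_v(\xi)\qquad(w\in\K).
\end{equation}
\end{lemma}
\begin{proof}
Let $\|v\|<\mu$. By~(\ref{eq:cone}), $\tilde F-\langle v,\cdot\rangle$ has a minimizer $w_v$. By (F3) there are subgradients $y_v(\xi)$ of $\tilde f(\cdot;\xi)$ at $w_v$ with mean $v$. Put
\[
e_v(\xi)=\tilde f(w_*;\xi)-\tilde f(w_v;\xi)+\langle y_v(\xi),w_v-w_*\rangle\ge0 .
\]
Then~(\ref{eq:minor}) is the subgradient inequality, and $\E e_v=F_*-\tilde F(w_v)+\langle v,w_v-w_*\rangle\le\bar\epsilon$ by~(\ref{eq:cone}).

For joint measurability, carry this out for finitely many $v$ whose convex hull contains the ball of radius $\mu/2$. Then take convex combinations with weights measurable in $v$. These preserve all the stated properties.
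\end{proof}

With a fixed $v$, the average of $m$ slopes has error of order $G/\sqrt m$. We need error of order $\mu/\sqrt d$. Choosing each slope so as to correct the error left by the earlier ones makes the error exponentially small. Let $\lambda=12\kappa$. Given $z_0\in\R^d$ and samples $\xi_1,\dots,\xi_m$, define
\begin{equation}\label{eq:steer}
\begin{gathered}
v_i=\frac\mu2\,\frac{z_{i-1}}{\|z_{i-1}\|},\qquad p_i=\tanh\frac{\|z_{i-1}\|}{\lambda^2\mu},\\
z_i=z_{i-1}-p_i\big(y_{v_i}(\xi_i)-y_0(\xi_i)\big),
\end{gathered}
\end{equation}
with $v_i=0$ if $z_{i-1}=0$.

\begin{lemma}\label{lem:steer}
If $z_0$ is fixed and $\|z_0\|\le m\mu/8$, then $\E\|z_m\|^2\le2\lambda^4\mu^2e^{-m/(8\lambda^2)}$.
\end{lemma}
\begin{proof}
Put $x_i=z_i/(\lambda^2\mu)$ and $\Phi(x)=\cosh\|x\|-1$. The Hessian of $\Phi$ at $x$ has norm at most $\cosh\|x\|$. The process stays at $0$ once it is there, so condition on $x_{i-1}=x\ne0$. Write $s=\|x\|$ and $h=\tanh(s)/(2\lambda^2)$.

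The step $x-x_i$ has mean $hx/s$ and norm at most $6Gp_i/(\lambda^2\mu)=\lambda h\le1/2$. Since $\cosh(s+1/2)\le2\cosh s$, Taylor's formula gives
\begin{align*}
\E\Phi(x_i)&\le\Phi(x)-h\sinh s+\lambda^2h^2\cosh s\\
&=\Phi(x)-\frac{\sinh^2s}{4\lambda^2\cosh s}\le\Big(1-\frac1{4\lambda^2}\Big)\Phi(x).
\end{align*}
The lemma follows from $\Phi(x_0)\le e^{m/(8\lambda^2)}$ and $\|x\|^2\le2\Phi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saa}]
Split the samples into halves $I_1,I_2$ of size $m=n/2$. We may take $C$ large enough that $m\ge\lambda^2$. Put $s_l=\sum_{i\in I_l}y_0(\xi_i)$. By (F2), both $\|s_1\|$ and $\|s_2\|$ are at most $m\mu/16$, except with probability $4\exp(-m/(4608\kappa^2))$.

Let $u$ be one of the $2d$ signed coordinate vectors. Each half will cancel the noise of the other. Run~(\ref{eq:steer}) on $I_1$ from $z_0=\frac{m\mu}{16}u-s_2$, and on $I_2$ from $z_0=\frac{m\mu}{16}u-s_1$. Call the final vectors $z^{(1)}$ and $z^{(2)}$. In each run, $z_0$ is independent of the samples that the run uses. By Lemma~\ref{lem:steer} and Markov's inequality, the probability that a run has $\|z_0\|\le m\mu/8$ but ends with norm above $m\mu/(32\sqrt d)$ is at most $2048\,d\,e^{-m/(8\lambda^2)}$.

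With the pair $(p_i,v_i)$ that its run assigns to sample $i$, set
\begin{align*}
\bar y^u&=\frac1n\sum_{i=1}^n\big[(1-p_i)y_0(\xi_i)+p_iy_{v_i}(\xi_i)\big],\\
\bar e^u&=\frac1n\sum_{i=1}^n\big[(1-p_i)e_0(\xi_i)+p_ie_{v_i}(\xi_i)\big].
\end{align*}
By~(\ref{eq:minor}), $F_n(w)-F_n(w_*)\ge\langle\bar y^u,w-w_*\rangle-\bar e^u$ on $\K$. Telescoping~(\ref{eq:steer}) gives
\[
n\bar y^u=\frac{n\mu}{16}u-z^{(1)}-z^{(2)} .
\]
Each pair $(p_i,v_i)$ is independent of $\xi_i$, so $\E\bar e^u\le\bar\epsilon$. Therefore $\bar e^u\le4d\bar\epsilon/\delta$ except with probability $\delta/(4d)$. If $\bar\epsilon=0$, this holds almost surely.

Take a union bound over $u$. The total failure probability is at most
\[
\frac\delta2+8192\,d^2e^{-m/(8\lambda^2)}+4e^{-m/(4608\kappa^2)},
\]
which is at most $\delta$ for large $C$. Outside this event, $\|\bar y^u-\frac\mu{16}u\|\le\mu/(32\sqrt d)$ for every $u$. Choosing the best $u$ for a given $w$,
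\[
F_n(w)-F_n(w_*)\ge\frac\mu{16}\|w-w_*\|_\infty-\frac\mu{32\sqrt d}\|w-w_*\|-\frac{4d\bar\epsilon}\delta .
\]
Since $\|\cdot\|_\infty\ge\|\cdot\|/\sqrt d$, this proves~(\ref{eq:emp}).

Part (a) is the case $\bar\epsilon=0$. For (b), let $\bar\epsilon>0$. Under~(\ref{eq:emp}), $F_n$ has a minimizer $x$ on $\K$, and
\[
\|x-w_*\|\le\frac{128\,d^{3/2}\bar\epsilon}{\delta\mu}\le R:=\frac{d^{3/2}r_*}\delta .
\]
Run $\Loc(x,R,r_*;S)$ on $O(\log(d/\delta))$ fresh batches, and then apply (F1). By Lemma~\ref{lem:loc}, each of the three steps can be made to fail with probability at most $\delta$. Replace $\delta$ by $\delta/3$.
\end{proof}

\section{Arbitrary Optimal Sets}\label{sec:gen}
When $\K_*$ is large, the data influence which part of it a method approaches. The sample may then be unrepresentative in just that part. A random linear term makes this unlikely. Draw $v$ uniformly from the ball of radius $\mu/32$ about the origin, independently of the samples, and let
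\begin{equation}\label{eq:tilt}
\widetilde w\in\arg\min_{w\in\R^d}\{\Psi(w)-\langle v,w\rangle\},\qquad
\Psi(w)=\frac\mu8\|w\|+\frac1n\sum_{i=1}^n\tilde f(w;\xi_i).
\end{equation}

\begin{theorem}\label{thm:gen}
Suppose Assumption~\ref{ass:1} holds and
\[
n\ge18432\,\kappa^2\ln(4/\delta)+128\,d\kappa\ln(128\kappa).
\]
With probability at least $1-\delta$, problem~(\ref{eq:tilt}) has a solution, and every solution satisfies $F(\Pi_\K\widetilde w)-F_*\le\epsilon$. If $\theta=1$, this holds with $\epsilon=0$.
\end{theorem}

\noindent{\bf Remark:} The set $\K_*$ may be unbounded. If $\theta<1$, $d$ is fixed and $\epsilon\to0$, the bound is $O(c^2G^2\log(1/\delta)/\epsilon^{2(1-\theta)})$. By Theorem~\ref{thm:low} this is optimal. For fixed $\delta$ it is smaller, by a factor of order $\log(\epsilon_0/\epsilon)$, than what any method with one subgradient per sample can guarantee.

The proof uses the Monge--Amp\`ere measure of a convex function $\phi:\R^d\to\R$. This is the Borel measure $M_\phi(B)=\mathrm{vol}(\bigcup_{w\in B}\partial\phi(w))$, where $\partial\phi$ denotes the full subdifferential. We need the following known expansion \cite{clm}.
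\begin{itemize}
\item[(F4)] To any $d$ finite convex functions $\phi_1,\dots,\phi_d$ on $\R^d$ there corresponds a \emph{nonnegative} Borel measure $M(\phi_1,\dots,\phi_d)$. It is weakly continuous under pointwise convergence of its arguments. For any finite convex $\phi_0,\dots,\phi_n$,
\[
M_{\phi_0+\dots+\phi_n}=\sum_{(i_1,\dots,i_d)\in\{0,\dots,n\}^d}M(\phi_{i_1},\dots,\phi_{i_d}).
\]
\end{itemize}
For smooth functions, this is the expansion of the determinant of a sum of Hessians into mixed discriminants. What matters here is that each term involves at most $d$ samples.

\begin{proof}
Write $\gamma=\tilde F-F_*$ and fix $w_*\in\K_*$. By (F3) there are subgradients $g(\xi)$ of $\tilde f(\cdot;\xi)$ at $w_*$ with mean zero. The function
\[
h(w;\xi)=\tilde f(w;\xi)-\tilde f(w_*;\xi)-\langle g(\xi),w-w_*\rangle
\]
is nonnegative and $6G$-Lipschitz, and its mean is $\gamma(w)$. Almost surely it vanishes on a countable dense subset of $\K_*$, and hence on $\K_*$. When $\gamma(w)>\epsilon$, Lemma~\ref{lem:slope} therefore gives
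\begin{equation}\label{eq:hb}
\dist(w,\K_*)\le2\gamma(w)/\mu,\qquad0\le h(w;\xi)\le12\kappa\,\gamma(w).
\end{equation}

Let $\bar g=\frac1n\sum_ig(\xi_i)$. By (F2), $\|\bar g\|\le\mu/32$ except with probability $\delta/2$. Up to a constant, the objective in~(\ref{eq:tilt}) equals
\[
\frac1n\sum_ih(w;\xi_i)+\frac\mu8\|w\|+\langle\bar g-v,w\rangle .
\]
When $\|\bar g\|\le\mu/32$ this function is coercive, so a solution exists. Comparing any solution $\widetilde w$ with its projection onto $\K_*$ gives
\[
\frac1n\sum_ih(\widetilde w;\xi_i)\le\frac{3\mu}{16}\dist(\widetilde w,\K_*).
\]
If $\gamma(\widetilde w)>\epsilon$, then by~(\ref{eq:hb}) the point $\widetilde w$ belongs to
\[
B=\Big\{w:\ \gamma(w)>\epsilon,\ \ \sum_{i=1}^nh(w;\xi_i)\le\tfrac38n\gamma(w)\Big\}.
\]
Also $v\in\partial\Psi(\widetilde w)$. Given the samples, the probability that $v$ is a subgradient of $\Psi$ at some point of $B$ is at most $M_\Psi(B)/(\omega_d(\mu/32)^d)$. Here $\omega_d$ is the volume of the unit ball.

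It remains to bound $\E M_\Psi(B)$. Apply (F4) with $\phi_0=\frac\mu8\|\cdot\|$ and $\phi_i=\tilde f(\cdot;\xi_i)/n$, and write $M_I$ for the term with index $I=(i_1,\dots,i_d)$. Define $B_I$ like $B$, but omit from the sum the samples that occur in $I$. Then $B\subseteq B_I$, and $B_I$ is independent of $M_I$.

Fix $w$ with $\gamma(w)>\epsilon$. Since $n\ge4d$, the shortened sum has mean at least $\frac34n\gamma(w)$. By~(\ref{eq:hb}) and the Chernoff bound for falling below half the mean,
\[
\Pr(w\in B_I)\le\exp\Big(-\frac{3n/4}{8\cdot12\kappa}\Big)=e^{-n/(128\kappa)} .
\]
By Tonelli's theorem, $\E M_I(B)\le e^{-n/(128\kappa)}\,\E M_I(\R^d)$. As $\Psi$ is $4G$-Lipschitz, $\sum_IM_I(\R^d)=M_\Psi(\R^d)\le\omega_d(4G)^d$. The total failure probability is thus at most
\[
\frac\delta2+(128\kappa)^de^{-n/(128\kappa)}\le\delta .
\]
Finally, $F(\Pi_\K\widetilde w)\le\tilde F(\widetilde w)$ by~(\ref{eq:ext}).
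\end{proof}

\section{Lower Bounds}\label{sec:low}
Fix $G,c,\theta,\epsilon,\epsilon_0$ and $d$. Let $\mathcal P$ be the class of problems that satisfy Assumptions~\ref{ass:1} and~\ref{ass:2} and have a unique solution. An \emph{estimator} receives $n$ sampled losses in full, and may use randomness and unlimited computation. A method \emph{succeeds} if its output is $\epsilon$-optimal.

\begin{theorem}\label{thm:low}
Let $\kappa\ge4$.
\begin{itemize}
\item[(a)] An estimator that succeeds with probability at least $1/2$ throughout $\mathcal P$ has
\[
n\ge\frac{\kappa^2}8\Big\lfloor\min\Big\{\log_2\frac{\epsilon_0}{80\epsilon},\ \frac{\ln d}{2\ln\kappa}\Big\}\Big\rfloor .
\]
\item[(b)] An estimator that succeeds with probability at least $1-\delta$ throughout $\mathcal P$ has $n\ge\frac{\kappa^2}3\ln\frac1{4\delta}$.
\item[(c)] A method that observes only one subgradient of each sample, and succeeds with probability at least $1/2$ throughout $\mathcal P$, has $n\ge\frac{\kappa^2}2\ln\frac{\epsilon_0}{12\epsilon}$. This holds even for $d=1$.
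\end{itemize}
\end{theorem}

\noindent{\bf Remark:} Parts (b) and (c) use standard arguments; compare \cite{rs,kk,ch24}. Part (a) is the new one. For $K$ and $1/\delta$ above absolute constants, Theorems~\ref{thm:rec}, \ref{thm:saa} and~\ref{thm:low} place the sample complexity of $\mathcal P$ between constant multiples of
\[
\kappa^2\Big(\min\Big\{K,\frac{\log d}{\log\kappa}\Big\}+\log\frac1\delta\Big)
\quad\text{and}\quad
\kappa^2\Big(\min\{K,\log d\}+\log\frac1\delta\Big).
\]
In particular, no bound independent of $d$ can dispense with the factor $K$.

\begin{proof}
Every instance below satisfies $F(w)-F_*\ge\mu\|w-w_*\|$. This implies~(\ref{eq:lgc}), because $s/\mu\le cs^\theta$ for $0\le s\le\epsilon$. An instance of smaller dimension is placed in $\R^d$ by taking $\K$ inside a subspace.

(a) Let $k$ be the integer part in the statement, and assume $k\ge1$. Put $q=\lfloor\kappa^2/3\rfloor$ and $p=kq$, so that $q\ge\kappa^2/4\ge4$. Let $\K$ be the exterior power $\Lambda^k\R^p$ with its usual inner product, and let $w_0=0$. Its dimension is $d'=\binom pk\le(eq)^k\le\kappa^{2k}\le d$.

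For $\xi\in\R^p$, let $\iota_\xi=\sum_j\xi_j\iota_j$ be contraction with $\xi$. On the orthonormal basis indexed by the $k$-subsets $A$ of $\{1,\dots,p\}$, the map $\iota_j$ sends $A$ to $\pm(A\setminus\{j\})$ if $j\in A$, and to $0$ otherwise. Hence $\sum_j\|\iota_jw\|^2=k\|w\|^2$. By rotation invariance, the operator norm of $\iota_\xi$ is at most $\|\xi\|$.

Let $\xi$ be uniform on $\{\pm p^{-1/2}\}^p$. For an unknown $u\in\K$, define the convex $G$-Lipschitz loss
\[
f(w;\xi)=G\,\|\iota_\xi(w-u)\| .
\]
The variable $X=\|\iota_\xi w\|$ is the norm of a Rademacher sum of vectors. Expanding gives $\E X^2=\|w\|^2/q$ and $\E X^4\le3(\E X^2)^2$. H\"older's inequality then gives $\E X\ge\|w\|/\sqrt{3q}$. Therefore
\[
\mu\|w-u\|\le F(w)\le2\mu\|w-u\| .
\]

Suppose $n\le k\kappa^2/8\le p/2$. Let $U\subseteq\R^p$ be the orthogonal complement of the $n$ sampled vectors. All the sampled contractions vanish on $V=\Lambda^kU$. Since $\dim U\ge p/2$, the dimension $\nu$ of $V$ satisfies
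\[
\frac\nu{d'}=\prod_{i=0}^{k-1}\frac{\dim U-i}{p-i}\ge\Big(\frac{p/2-k}p\Big)^k\ge4^{-k}.
\]

Draw $u\sim\mathcal N(0,\tau^2I/d')$ with $\tau=\epsilon_0/(8\mu)$. The sampled losses do not depend on the component of $u$ in $V$. Given the sampled vectors and losses, that component is therefore still $\mathcal N(0,\tau^2I_V/d')$. Success requires an error of at most $\epsilon/\mu\le2^{-k}\tau/10$. Among balls of a given radius, the centered one has the largest Gaussian measure. So the probability of success is at most
\[
\Pr(\chi^2_\nu\le\nu/100)\le(e/100)^{\nu/2}<1/6 .
\]
With probability at least $15/16$ we have $\|u\|\le4\tau$, and then the instance lies in $\mathcal P$. Some instance in $\mathcal P$ thus has success probability less than $\frac16\cdot\frac{16}{15}<\frac12$.

(b) Take $\K=[-2\epsilon/\mu,2\epsilon/\mu]$, $w_0=0$ and $f(w;\xi)=G\xi w$, where $\xi\in\{\pm1\}$ has mean $1/\kappa$ or $-1/\kappa$. The two problems have disjoint sets of $\epsilon$-optimal points. The relative entropy per sample is $\frac1\kappa\ln\frac{\kappa+1}{\kappa-1}\le3/\kappa^2$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-3n/\kappa^2}$.

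(c) Take $\K=[0,\epsilon_0/\mu]$ and $w_0=0$. Let $u$ be uniform on a grid in $\K$ with spacing $3\epsilon/\mu$ and at least $\epsilon_0/(3\epsilon)$ points. With probability $1/\kappa$ the loss is $G|w-u|$, with subgradient $G$ at $u$. Otherwise it is $Gw$ or $-Gw$, with equal probabilities. Then $F(w)=\mu|w-u|$.

Each reply is $\pm G$, with probabilities $(1\pm1/\kappa)/2$ in some order. Its relative entropy with respect to a fair sign is at most $1/\kappa^2$. The mutual information between $u$ and $n$ replies is thus at most $n/\kappa^2$. Success identifies $u$, so Fano's inequality gives $n/\kappa^2+\ln2\ge\frac12\ln\frac{\epsilon_0}{3\epsilon}$.
\end{proof}

\section{Application in Risk Minimization}\label{sec:app}
Consider $F(w)=\frac1N\sum_{i=1}^N\ell(w^\top x_i,y_i)+P(w)$. Let $\ell$ be convex, piecewise linear and nonnegative, as the hinge and absolute losses are. Let $P$ be a positive multiple of the $\ell_1$, $\ell_\infty$ or $\ell_{1,\infty}$ norm. Such problems satisfy the LGC with $\theta=1$ \cite{xly,yl}. We apply Theorems~\ref{thm:rec} and~\ref{thm:saa} to the losses $f(w;i)=\ell(w^\top x_i,y_i)+P(w)$, with $i$ uniform.

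\begin{corollary}
Suppose this problem has a unique solution. Each of the following holds with probability at least $1-\delta$, whatever the value of $N$.
\begin{itemize}
\item The same problem, formed from $O(c^2G^2\log(d/\delta))$ examples drawn uniformly with replacement, has exactly the same solution.
\item Algorithm~\ref{alg:rec} reaches accuracy $\epsilon$ in $O(c^2G^2\log(\epsilon_0/(\epsilon\delta)))$ iterations and reads only $O(c^2G^2\log(dK/\delta))$ examples.
\end{itemize}
\end{corollary}

\section{Conclusion}
Under the LGC, a method that takes one subgradient per sample must pay for every halving of the gap with new data. A method that keeps its samples need not. For a unique solution, the factor $\log(\epsilon_0/\epsilon)$ in the sample complexity can be replaced by $\log d$, and this is optimal up to $\log\kappa$. Two questions remain open. One is to close that gap. The other is whether a logarithmic dependence on $d$ is possible for optimal sets of unrestricted diameter, where our bound is linear in $d$.

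\end{document}
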